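# DISTRIBUTED ZEROTH-ORDER OPTIMIZATION WITHOUT MEMORY: ONE-POINT ORACLES THAT MATCH TWO-POINT RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On Lipschitz convex costs, multi-agent zeroth-order projection averaging (MAZOPA) has error $\mathcal O(T^{-1/4})$ with a one-point oracle and $\mathcal O(T^{-1/2})$ with a two-point oracle. When values are exact, a node could close this gap by storing its previous value. We ask whether the gap is the price of storing nothing, and show that it is not. Every unbiased one-point oracle, even a nonlinear one, has a worst-case second moment at least as large as the classical estimator's. Yet a square-wave oracle, which reads one bit of the cost at the current iterate and sees neither that iterate nor any earlier value, attains $\mathcal O(d/\sqrt T)$. Under strong convexity it attains $\mathcal O(d^2\ln T/T)$. The bounds hold for nonsmooth costs, arbitrary closed convex decision sets and time-varying directed networks, and all queries are feasible. A variant that queries slightly outside the decision set also matches the two-point dependence on $d$, up to a logarithm.

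## 1 INTRODUCTION

The paper *Distributed Zeroth-Order Optimization: Convergence Rates That Match Centralized Counterpart*, cited below as [DZO], analyzes MAZOPA under one-point and two-point oracles. Its costs are fixed and evaluated exactly, so two consecutive one-point queries contain the same information as a two-point query. The one-point method cannot subtract the two values, because the first has been discarded when the second arrives. Only the iterate survives a round, and it is averaged with other iterates and projected before it is used again.

Does this loss of memory force the slower rates? We find that a node can let the first value decide its next move in such a way that the *distribution* of the second value encodes their difference. This encoding survives both averaging and projection.

### 1.1 PROBLEM DEFINITION

Nodes $i\in\mathcal V=\{1,\dots,N\}$ hold convex costs $f_i:\mathbb R^d\to\mathbb R$ and seek a minimizer $x^\star$ of $f=\sum_i f_i$ over a closed convex set $\mathcal X$. They start at a common point $x_0\in\mathcal X$ with $\|x_0-x^\star\|\le R$. Communication is described by deterministic matrices $A(t)$.

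**Assumption 1** *Each $A(t)$ is doubly stochastic. Its diagonal entries and its other nonzero entries are at least $\xi>0$. For every $k\ge0$, the links used in rounds $kB+1,\dots,(k+1)B$ form a strongly connected graph.*

With step size $\sigma$, MAZOPA is the iteration

$$v_i(t)=x_i(t)-\sigma\tilde g_i(t),\qquad x_i(t+1)=\mathrm{proj}_{\mathcal X}\Big(\sum_jA_{ij}(t)v_j(t)\Big).\tag{1}$$

Throughout, $\mathcal O(\cdot)$ in our results hides constants depending only on $N,B,\xi$.

### 1.2 FUNCTION CLASSES

Let $\mathbb B$ be the closed unit ball and $\mathcal X^\circ=\mathcal X+\mathbb B$. For a convex set $S$ we use two classes of convex functions.

- $\mathcal F_{\sf lip}(L,S)$ consists of those that are $L$-Lipschitz on $S$.
- $\mathcal F_{\sf sc}(\mu,S)$ consists of those $h$ for which $h-\frac\mu2\|\cdot\|^2$ is convex on $S$.

If some function belongs to both, then $\operatorname{diam}S\le4L/\mu$. Indeed, comparing the midpoint of a segment of length $D$ with its ends gives $\mu D^2/8\le LD/2$.

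### 1.3 CONTRIBUTIONS AND RELATED WORK

**Contributions.** We first prove that the classical one-point estimator has the smallest worst-case second moment allowed by the unbiasedness axiom of [DZO]. We then replace that axiom by an exact identity spanning two rounds. A second ingredient is an inequality showing that the inward push of the projection pays for any signal the projection erases. Table 1 lists the resulting rates. None of our rates requires a bound on $|f_i|$.

Table 1: Dependence of the error on $d$ and $T$.

| Oracle | $\mathcal F_{\sf lip}$ | $\mathcal F_{\sf lip}\cap\mathcal F_{\sf sc}$ |
|---|---|---|
| One-point [DZO] | $d/T^{1/4}$ | $d^2/T^{1/3}$ |
| Two-point [DZO] | $\sqrt{d/T}$ | $d\ln T/T$ |
| Square wave (Theorems 2, 3) | $d/\sqrt T$ | $d^2\ln T/T$ |
| With query offsets (Theorem 4) | $\sqrt{d\ln(dT)/T}$ | $d\ln(dT)\ln T/T$ |
| With unknown weights (Theorem 5) | $d\sqrt{\ln T/T}$ | $d^2\ln^2T/T$ |

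**Related Work.** Spall (1997) studied one-measurement gradient estimates. The exponents $1/4$ and $1/3$ are due to Flaxman et al. (2005) and Agarwal et al. (2010), and the two-point rate $\sqrt{d/T}$ to Duchi et al. (2015) and Shamir (2017). Hu et al. (2016) proved limits on analyses that use only the bias and variance of each estimate. One query per round is known to give $T^{-1/2}$ when storage is allowed. Residual feedback keeps the last value (Zhang et al., 2022; Ye & Chang, 2025), and kernel methods keep a summary of the history (Bubeck et al., 2017). Without storage, structured probing improves the one-point method on smooth costs (Bhatnagar et al., 2003; Lauand & Meyn, 2025; arXiv:2612.16645).

The closest ideas come from extremum seeking. Obtaining descent from the interaction of successive moves is the Lie-bracket principle of Dürr et al. (2013). Placing the cost in the phase of a bounded wave is due to Scheinker & Krstić (2014), with discontinuous waves in Scheinker & Scheinker (2016). Feiling et al. (2022) give discrete-time versions, and Suttner (2023) treats nonsmooth costs with random directions. We borrow this principle, along with the classical fact that two square waves have a triangular correlation. Those analyses rest on averaging or Taylor approximations. To our knowledge, no memoryless one-point method was known to improve on $T^{-1/4}$ for the Lipschitz convex class, even for $N=1$.

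## 2 THE SQUARE-WAVE ORACLE AND ITS CONVERGENCE RATES

### 2.1 MEMORYLESS ONE-POINT ORACLES

**Definition 1** *A memoryless one-point oracle consists of random offsets $w_i(t)\in\mathbb R^d$ and random, jointly measurable maps $\Phi_{i,t}:\mathbb R\to\mathbb R^d$, all drawn without reference to the costs or the iterates. It returns*

$$\tilde g_i(t)=\Phi_{i,t}\big(f_i(x_i(t)+w_i(t))\big).$$

Like a probing signal, the draws may be correlated in time. The map $\Phi_{i,t}$ does not receive $x_i(t)$, so it cannot read data hidden in the digits of the iterate.

The classical estimator has $w=\delta u$ and $\Phi(y)=(d/\delta)yu$, with $u$ uniform on the unit sphere. Its second moment is at most $(dC/\delta)^2$ on costs bounded by $C$. The oracles of [DZO] are required to be unbiased for a smoothed cost in every round, and hence unbiased on affine costs. This requirement alone rules out any improvement of that bound.

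**Theorem 1** *Suppose $\|w\|\le\delta$ and $\mathbb E\,\Phi(c+\langle b,w\rangle)=b$ whenever $\|b\|\le L$ and $|c|+\delta\|b\|\le C$. Then*

$$\sup_{|c|\le C}\mathbb E\|\Phi(c)\|^2\ge(dC/\delta)^2.$$

### 2.2 THE ALGORITHM

Let $\mathrm{sq}$ be the function of period one that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. The rounds are grouped into $n=T/2$ blocks.

---

**Algorithm 1** Square-wave MAZOPA

**Require:** step size $\sigma$, wavelength $\lambda$

For each block and node, independently draw $u_i$ uniformly on the unit sphere and $\varphi_i$ uniformly on $[0,1)$. In the block starting at round $t$, set $\gamma_i=1/A_{ii}(t)$ and perform:

1. **Write.** Apply (1) with $\tilde g_i=-\gamma_is_iu_i$, where $s_i=\mathrm{sq}\big(f_i(x_i(t))/\lambda+\varphi_i\big)$.
2. **Read.** Apply (1) with $\tilde g_i=-c_iu_i$, where $c_i=\mathrm{sq}\big(f_i(x_i(t+1))/\lambda+\varphi_i+\frac14\big)$.

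**Output:** the average $\hat x_i(T)$ of node $i$'s iterates, or their average $\bar x_i(T)$ over the second half of the run.

---

The read step does not use $s_i$, and the averages are never fed back. A node uses its own current weight $A_{ii}(t)$; Section 3.2 removes this requirement.

Define the network constants

$$\alpha=\Big(1-\frac{\xi}{4N^2}\Big)^{-2},\quad \beta=\Big(1-\frac{\xi}{4N^2}\Big)^{1/B},\quad\gamma=\max\{N,1/\xi\},\quad K=\gamma\Big(1+\frac{2N\alpha}{1-\beta}\Big).$$

Each theorem specifies a number $H$. We set $\lambda=4H\sigma$ and use one of the step sizes

$$\sigma_{\sf lip}=\frac R{\sqrt n},\qquad\sigma_{\sf sc}=\frac{4Hd\ln n}{\mu n}.\tag{2}$$

We assume throughout that the run consists of an even number $n\ge10$ of complete blocks.

### 2.3 MAIN RESULTS

**Theorem 2** *Let Assumption 1 hold and let all $f_i\in\mathcal F_{\sf lip}(L,\mathcal X)$. With $H=KL$ and $\sigma=\sigma_{\sf lip}$, every node satisfies*

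$$\mathbb Ef(\hat x_i(T))-f(x^\star)\le\frac1T\sum_{t=1}^T\mathbb Ef(x_i(t))-f(x^\star)=\mathcal O\Big(\frac{dLR}{\sqrt T}\Big).$$

In particular, stopping at a uniformly random round gives the same rate with no running average.

**Theorem 3** *If in addition all $f_i\in\mathcal F_{\sf sc}(\mu,\mathcal X)$, then $H=KL$ and $\sigma=\sigma_{\sf sc}$ give*

$$\mathbb Ef(\bar x_i(T))-f(x^\star)=\mathcal O\Big(\frac{d^2L^2\ln T}{\mu T}\Big).$$

## 3 TWO REFINEMENTS: DIMENSION AND UNKNOWN WEIGHTS

### 3.1 MATCHING THE DEPENDENCE ON THE DIMENSION

The wavelength must exceed the change in a node's value during the write step. A random query offset makes this change of order $L\sigma/\sqrt d$, up to a logarithm, with high probability.

Put $\delta=\sigma\sqrt d$. For each block and node, independently draw $w_i$ from $\mathcal N(0,\sigma^2I)$ conditioned on $\|w_i\|\le2\delta$, and add it to both query points. In (1), project onto $\mathcal X+\delta\mathbb B$, which takes one projection onto $\mathcal X$. Finally, project the outputs onto $\mathcal X$.

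**Theorem 4** *Let Assumption 1 hold, let all $f_i\in\mathcal F_{\sf lip}(L,\mathcal X^\circ)$, and suppose $3\delta\le1$. There is $C_0=C_0(N,B,\xi)\ge1$ such that this variant, with $H=C_0L\sqrt{\ln(dT)/d}$, satisfies the following at every node.*

*(i) With $\sigma=\sigma_{\sf lip}$, $\ \mathbb Ef(\hat x_i(T))-f(x^\star)=\mathcal O\big(LR\sqrt{d\ln(dT)/T}\big)$.*

*(ii) If also all $f_i\in\mathcal F_{\sf sc}(\mu,\mathcal X^\circ)$, then with $\sigma=\sigma_{\sf sc}$, $\ \mathbb Ef(\bar x_i(T))-f(x^\star)=\mathcal O\big(dL^2\ln(dT)\ln T/(\mu T)\big)$.*

### 3.2 UNKNOWN WEIGHTS

Return to Algorithm 1 and set $\gamma_i=N$. Between the write and the read, insert $M=\lceil\ln T/\ln(1/\beta)\rceil$ rounds with $\tilde g_i=0$. The read uses the value at the then-current iterate, and $n=T/(M+2)$. This oracle depends on the network only through $N,B,\xi$.

**Theorem 5** *With $H=KL$, this variant has error $\mathcal O\big(dLR\sqrt{\ln T/T}\big)$ in the setting of Theorem 2, and $\mathcal O\big(d^2L^2\ln^2T/(\mu T)\big)$ in the setting of Theorem 3.*

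## 4 AN EXAMPLE

Take $N=d=1$, $u=1$ and $\lambda=4L\sigma$.

**The encoding.** Let $f(x)=Lx+c$, away from any constraint. The phase $f(x)/\lambda+\varphi$ is uniform modulo one, so the first bit is a fair coin. The write advances phases in $[0,\frac12)$ by $\frac14$ and moves the others back by $\frac14$. Every phase therefore lands in $[\frac14,\frac34)$. The read steps downhill with certainty, whatever $c$ is.

**The constraint.** Let $f(x)=-Lx$ on $[0,1]$, with $x=0$ and $\sigma<\frac12$. Half of the writes are blocked, and the mean read step, before projection, falls from $\sigma$ to $\sigma/2$. However, the projected write now has mean $\sigma/2$, exactly the amount lost. Lemma 4 extends this compensation to all convex sets and costs.

## 5 CONCLUSIONS

With exact values, the polynomial gap between the one-point and two-point rates of MAZOPA is not forced by the lack of memory. It disappears once the oracle is allowed to be biased in individual rounds. The method tolerates small evaluation errors (Appendix B), but it gives no improvement under noise of constant size. We do not know whether the extra logarithms in Theorems 4 and 5 are necessary, or whether memoryless oracles can beat the two-point rates.

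## A KEY LEMMAS

We treat the three variants together. Set $\delta=0$ and $w_i=0$ except in Section 3.1, and $M=0$ except in Section 3.2. Let $\mathcal Y=\mathcal X+\delta\mathbb B$ and $\Pi=\mathrm{proj}_{\mathcal Y}$.

Let $S$ be the set, $\mathcal X$ or $\mathcal X^\circ$, on which the costs are assumed Lipschitz. All queries lie in $S$. Replacing $f_i$ by $\inf_{y\in S}\{f_i(y)+L\|\cdot-y\|\}$ therefore changes nothing, and lets us assume that $f_i$ is convex and $L$-Lipschitz on $\mathbb R^d$. We allow $\mu=0$, and write $h'(x;u)$ for a directional derivative.

**Lemma 1 (Nedić et al., 2008)** *Under Assumption 1, the entries of $A(t:\ell)=A(t)\cdots A(\ell)$ differ from $1/N$ by at most $\alpha\beta^{t-\ell+1}$.*

Since $\alpha\ge1$, this also holds for the empty product.

**Lemma 2 (Disagreement)** *On every sample path, $\|x_i(t)-x_j(t)\|\le(K-\gamma)\sigma$ and $\|x_i(t+1)-x_i(t)\|\le K\sigma$.*

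*Proof.* Put $m_i(t)=\sum_jA_{ij}(t)x_j(t)\in\mathcal Y$ and $r_i(t)=x_i(t+1)-m_i(t)$. Every local step has length at most $\gamma\sigma$, so $\|r_i(t)\|\le\gamma\sigma$ by nonexpansiveness. Unrolling gives

$$x_i(t)=x_0+\sum_{\ell<t}\sum_j[A(t-1:\ell+1)]_{ij}\,r_j(\ell).\tag{3}$$

By Lemma 1, two nodes differ by at most $2N\alpha\gamma\sigma/(1-\beta)=(K-\gamma)\sigma$. The same bound holds for $\|m_i(t)-x_i(t)\|$, and the second claim follows. □

**Lemma 3 (Encoding)** *Let $\theta$ be uniform modulo one, $s=\mathrm{sq}(\theta)$, and $\Delta_+,\Delta_-\in[-\frac14,\frac14]$. Then*

$$\mathbb E\,\mathrm{sq}\big(\theta+\Delta_s+\tfrac14\big)=-2(\Delta_+-\Delta_-).$$

*Proof.* For $a\in[0,\frac12]$ we have $\int_0^{1/2}\mathrm{sq}(\theta+a)\,d\theta=\frac12-2a$. Thus $\{s=1\}$ contributes $-2\Delta_+$. Since $\mathrm{sq}(\theta+\frac12)=-\mathrm{sq}(\theta)$, the event $\{s=-1\}$ contributes $2\Delta_-$. □

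Define $\psi(z)=\langle z-\Pi z,\Pi z-x^\star\rangle$. The projection inequality gives $\psi\ge0$, and expanding the square gives

$$\|\Pi z-x^\star\|^2\le\|z-x^\star\|^2-2\psi(z).\tag{4}$$

The next lemma bounds the signal lost to projection in terms of this same $\psi$.

**Lemma 4 (Projection)** *Let $h$ be convex and $L$-Lipschitz on $\mathbb R^d$, and $\mu$-strongly convex on $\mathcal Y$. Take finitely many points $z_l$, radii $\sigma_l\ge0$, and weights $\pi_l\ge0$ summing to one. Suppose $x\in\mathcal Y$ satisfies $\|z_l+\sigma_lb-x\|\le\rho$ for all $l$ and $b\in\mathbb B$. Put*

$$p(b)=\sum_l\pi_l\Pi(z_l+\sigma_lb),\qquad\Psi(b)=\sum_l\pi_l\psi(z_l+\sigma_lb),\qquad\bar\sigma=\sum_l\pi_l\sigma_l,$$

*and $G(y)=h(y)-h(x^\star)+\frac\mu2\|y-x^\star\|^2$. For $u$ uniform on the unit sphere,*

$$\mathbb E\big[h(p(u))\langle u,x-x^\star\rangle\big]\ge\frac{\bar\sigma}d\big(G(x)-8L\rho\big)-\mathbb E\big[h'(p(u);u)\Psi(u)\big].$$

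*Proof.* The map $\Pi$ is the $1$-Lipschitz gradient of the convex function $\frac12\|z\|^2-\frac12\mathrm{dist}(z,\mathcal Y)^2$. Its Jacobian $J$ therefore exists almost everywhere and is symmetric, with $0\preceq J\preceq I$. Since $\Pi$ is constant along normal rays, $J(z-\Pi z)=0$. Consequently $\nabla\psi=(I-J)(\Pi z-x^\star)$, and

$$J(z-x^\star)=\Pi z-x^\star-\nabla\psi(z).\tag{5}$$

Let $h_\epsilon$ be a mollification of $h$, let $b$ be uniform in $\mathbb B$, and set $g(b)=\nabla h_\epsilon(p(b))$. For $\sigma_l>0$, write $J_l$ for the Jacobian at $z_l+\sigma_lb$. Terms with $\sigma_l=0$ drop out of all derivatives. The divergence theorem for Lipschitz fields gives

$$d\,\mathbb E\big[h_\epsilon(p(u))\langle u,x-x^\star\rangle\big]=\sum_l\pi_l\sigma_l\,\mathbb E\langle g(b),J_l(x-x^\star)\rangle.$$

On the right, replace $x$ by $z_l+\sigma_lb$, at cost $L\rho$. Apply (5), and then replace $\Pi(z_l+\sigma_lb)$ by $p(b)$. The last replacement costs $2L\rho$, since both points are within $\rho$ of $x$. The right side is thus at least

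$$\bar\sigma\big(\mathbb E\langle g(b),p(b)-x^\star\rangle-3L\rho\big)-\mathbb E\langle g(b),\nabla\Psi(b)\rangle.$$

Now $\operatorname{div}g=\sum_l\pi_l\sigma_l\operatorname{tr}(\nabla^2h_\epsilon\,J_l)\ge0$, because both matrices in each trace are positive semidefinite. As $\Psi\ge0$, a second use of the divergence theorem yields

$$\mathbb E\langle g(b),\nabla\Psi(b)\rangle\le\mathbb E\operatorname{div}(\Psi g)(b)=d\,\mathbb E\big[\Psi(u)\langle g(u),u\rangle\big].$$

As $\epsilon\to0$, we have $h_\epsilon\to h$ uniformly, and every limit point of $g(b)$ is a subgradient of $h$ at $p(b)\in\mathcal Y$. Hence

$$\liminf\langle g(b),p(b)-x^\star\rangle\ge G(p(b)),\qquad\limsup\langle g(u),u\rangle\le h'(p(u);u).$$

Since $\mu\|y-x^\star\|\le4L$ on $\mathcal Y$, the function $G$ is $5L$-Lipschitz there, so $G(p(b))\ge G(x)-5L\rho$. All integrands are bounded, and Fatou's lemma finishes the proof. □

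For block $k$, starting at round $t$, write $x_i=x_i(t)$ and $x_i'=x_i(t+M+1)$ for the states at the write and the read. Let

$$\Lambda_k=\sum_i\mathbb E\|x_i-x^\star\|^2,\qquad e_k=\max_{j\in\mathcal V,\ \tau\text{ in block }k}\mathbb Ef(\mathrm{proj}_{\mathcal X}x_j(\tau))-f(x^\star)\ge0.$$

**Lemma 5 (One block)** *Suppose $H\ge L/\sqrt d$ and $\|x_0-x^\star\|\le4T\sigma$. Suppose also that, for every node, each of the events*

$$|f_i(x_i'+w_i)-f_i(x_i+w_i)|>H\sigma,\qquad f_i'(x_i'+w_i;s_iu_i)>H\tag{6}$$

*has probability at most $1/(dT)$. Then, with $\eta=\sigma/(Hd)$,*

$$\Lambda_{k+1}\le(1-\eta\mu)\Lambda_k-2\eta e_k+\mathcal O(\sigma^2).\tag{7}$$

*Proof.* By Lemma 2, all states lie within $D=5KT\sigma$ of $x^\star$. The phases $\varphi_j$ are uniform, so the signs $s_j$ are independent fair coins, even given the earlier blocks and all current $u_j,w_j$.

*The two moves.* Let $W=A(t+M:t+1)$ and

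$$\zeta_l=\sum_jA_{lj}(t)(x_j+\sigma\gamma_js_ju_j).$$

Projection is inactive in the idle rounds, so $x_i'=\sum_lW_{il}\Pi\zeta_l$. By Lemma 2, every $\zeta_l$ and every state in the block is within $K\sigma$ of every $x_i$. Double stochasticity, (4) and the fairness of the signs give

$$\sum_i\mathbb E\|x_i'-x^\star\|^2\le\Lambda_k+N\gamma^2\sigma^2-2\sum_l\mathbb E\psi(\zeta_l).$$

Also $\Lambda_{k+1}\le\sum_i\mathbb E\|x_i'+\sigma c_iu_i-x^\star\|^2$. Expanding, and using $\|x_i'-x_i\|\le K\sigma$, we obtain

$$\Lambda_{k+1}\le\Lambda_k-2\sum_l\mathbb E\psi(\zeta_l)+2\sigma\sum_i\mathbb E\big[c_i\langle u_i,x_i-x^\star\rangle\big]+\mathcal O(\sigma^2).\tag{8}$$

*The mean of the read.* Fix $i$, and condition on all draws up to this block except $u_i,\varphi_i$. Then $\zeta_l=z_l+\sigma_ls_iu_i$, with $z_l$ fixed and $\sigma_l=\sigma\gamma_iA_{li}(t)$. The hypotheses of Lemma 4 hold with

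$$h=f_i(\cdot+w_i),\qquad\pi_l=W_{il},\qquad x=x_i,\qquad\rho=K\sigma,$$

and in its notation $x_i'=p(s_iu_i)$.

Call $u_i$ good if $|h(p(\pm u_i))-h(x_i)|\le H\sigma=\lambda/4$ for both signs. For good $u_i$, Lemma 3 gives

$$\mathbb E_{\varphi_i}c_i=-\frac{h(p(u_i))-h(p(-u_i))}{2H\sigma}.\tag{9}$$

Since $s_i$ is fair, the first bound in (6) shows that $u_i$ fails to be good with unconditional probability at most $2/(dT)$. In that case the two sides of (9) differ by at most $1+KL/H\le2K\sqrt d$. The resulting error in (8) is at most $8K\sqrt d\,\sigma D/(dT)=\mathcal O(\sigma^2)$. By the symmetry of $u_i$ and Lemma 4,

$$\begin{aligned}2\sigma\mathbb E\big[c_i\langle u_i,x_i-x^\star\rangle\big]&\le-\frac2H\mathbb E\big[h(p(u_i))\langle u_i,x_i-x^\star\rangle\big]+\mathcal O(\sigma^2)\\&\le-2\eta\frac{\bar\sigma}\sigma\mathbb E\big[G(x_i)-8LK\sigma\big]+\frac2H\mathbb E\big[h'(p(u_i);u_i)\Psi(u_i)\big]+\mathcal O(\sigma^2).\end{aligned}\tag{10}$$

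*Cancelling the projection term.* Under our conditioning, $s_iu_i$ has the same law as $u_i$, and $\Psi(s_iu_i)=\sum_lW_{il}\psi(\zeta_l)\le\gamma\sigma D$. By the second bound in (6), the term containing $\Psi$ in (10) is at most

$$2\sum_lW_{il}\mathbb E\psi(\zeta_l)+\frac{2L\gamma\sigma D}{HdT}=2\sum_lW_{il}\mathbb E\psi(\zeta_l)+\mathcal O(\sigma^2).$$

The columns of $W$ sum to one. After summation over $i$, these terms cancel the $\psi$ term in (8).

*The descent term.* We have $\bar\sigma/\sigma=\gamma_i[A(t+M:t)]_{ii}$. This equals one when $M=0$. In Section 3.2 it differs from one by at most $N\alpha/T$, by Lemma 1. As $|G(x_i)|\le5LD$, replacing it by one costs $\mathcal O(\eta L\sigma)$. Moreover,

$$G(x_i)\ge f_i(x_i)-f_i(x^\star)+\tfrac\mu2\|x_i-x^\star\|^2-4L\delta,$$

and for each node $j$ and round $\tau$ in the block,

$$\sum_if_i(x_i)\ge f(\mathrm{proj}_{\mathcal X}x_j(\tau))-NL(K\sigma+\delta).$$

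Finally, $H\ge L/\sqrt d$ implies $\eta L(\sigma+\delta)\le2\sigma^2$. Substitution in (8) gives (7). □

**Lemma 6 (Rates)** *Suppose $H\ge L/\sqrt d$ and the probability bounds for (6) hold in every block. With $\sigma_{\sf lip}$, the error of $\hat x_i(T)$ is $\mathcal O(HdR/\sqrt n)$. With $\mu>0$ and $\sigma_{\sf sc}$, the error of $\bar x_i(T)$ is $\mathcal O(H^2d^2\ln n/(\mu n))$.*

*Proof.* Both choices in (2) satisfy $\|x_0-x^\star\|\le4T\sigma$. For the second, use $\|x_0-x^\star\|\le4L/\mu$.

For $\sigma_{\sf lip}$, summing (7) with $\mu=0$ gives

$$\frac1n\sum_ke_k\le\frac{NR^2}{2\eta n}+\mathcal O(\sigma^2/\eta)=\mathcal O(HdR/\sqrt n).\tag{11}$$

For $\sigma_{\sf sc}$ we have $\eta\mu=4\ln n/n\le1$. Iterating (7) over the first half of the run gives

$$\Lambda_{n/2+1}\le\frac{16NL^2}{\mu^2n^2}+\mathcal O\Big(\frac{\sigma^2}{\eta\mu}\Big).$$

Summing over the second half, and using $\sigma^2/\eta=\eta H^2d^2$, we get

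$$\frac2n\sum_{k>n/2}e_k\le\frac{\Lambda_{n/2+1}}{\eta n}+\mathcal O(\sigma^2/\eta)=\mathcal O\Big(\frac{H^2d^2\ln n}{\mu n}\Big).$$

Convexity transfers these bounds to the averages of the projected iterates. Those averages are within $2\delta$ of the outputs, which adds at most $2NL\delta\le2N\sigma^2/\eta$. □

## B PROOFS OF THEOREMS 1, 2, 3 AND 5

*Theorem 1.* Let $V$ be the supremum, which we may assume finite. Take a smooth probability density $\chi$ with compact support in $(-C,C)$. For all small $b$, unbiasedness and a change of variable give

$$b=\mathbb E\int\chi(y-\langle b,w\rangle)\Phi(y)\,dy.$$

Since $\mathbb E\int_{-C}^C\|\Phi(y)\|dy\le2C\sqrt V$, we may exchange the integrals and differentiate at $b=0$. Taking the trace yields

$$d=-\int\chi'(y)\,\mathbb E\langle\Phi(y),w\rangle\,dy\le\delta\sqrt V\int|\chi'|.$$

Unimodal densities approaching the uniform one have $\int|\chi'|\to1/C$, which proves the claim. □

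*Theorems 2, 3 and 5.* When $H=KL$, both events in (6) are empty, because $\|x_i'-x_i\|\le K\sigma$ and directional derivatives along unit vectors are at most $L$. Apply Lemma 6 with $n=T/2$ or $n=T/(M+2)$. The bound on the average cost in Theorem 2 is (11). □

**Remark.** Suppose the observed values carry additive errors that are fixed independently of the oracle's draws. The errors add the same amount to $\Delta_+$ and $\Delta_-$ in Lemma 3, so they cancel in (9). Hence, after doubling $H$, Theorems 2–5 hold for errors of modulus up to $\lambda/16$.

## C PROOF OF THEOREM 4

It remains to verify (6) for the smaller value of $H$. We use the sub-Gaussian norm $\|Z\|_*=\sup_{q\ge1}q^{-1/2}(\mathbb E|Z|^q)^{1/q}$. We also use the spherical cap bound (Ball, 1997): for a unit vector $a$,

$$\mathbb P\big(|\langle a,u\rangle|>r/\sqrt d\big)\le2e^{-r^2/2}.\tag{12}$$

The iterates depend on the earlier directions. The next lemma shows that the offset masks this dependence.

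**Lemma 7** *Let $u$ be uniform on the sphere and independent of a random point $a$. Let $x$ be a random point with $\|x-a\|\le m\sigma$. Let $w$ have the law in Section 3.1 and be independent of $(a,u,x)$. Then, for a universal constant $c$,*

$$\|\langle\nabla f_i(x+w),u\rangle\|_*\le c(m+1)L/\sqrt d.$$

*Proof.* The gradient exists almost surely because $w$ has a density. By Markov's inequality, this density is at most $4/3$ times that of an independent $\omega\sim\mathcal N(0,\sigma^2I)$. Put $\tau=(2m+r)L/\sqrt d$ for $r\ge0$. Shifting the Gaussian gives

$$\mathbb P\big(|\langle\nabla f_i(x+w),u\rangle|>\tau\big)\le\tfrac43\,\mathbb E\big[Z\,\mathbf 1\{|\langle\nabla f_i(a+\omega),u\rangle|>\tau\}\big],$$

where $Z=\exp\big(\langle\omega,x-a\rangle/\sigma^2-\|x-a\|^2/(2\sigma^2)\big)$ satisfies $\mathbb EZ^2\le e^{m^2}$. The direction $u$ is independent of $a+\omega$. By Cauchy–Schwarz and (12), the probability is at most

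$$\tfrac43\big(2e^{m^2-(2m+r)^2/2}\big)^{1/2}\le2e^{-r^2/4}.$$

Integrating this tail proves the lemma. □

Fix a node $i$ and a block starting at round $t$. Let $g$ be either $\nabla f_i(x_i(t)+w_i)$ or $\nabla f_i(x_i(t+1)+w_i)$. The write signs are fair coins given the past, the directions and the offsets. Therefore $w_i$ is independent of the past, the current directions and the current write signs jointly. These variables determine both $x_i(t)$ and $x_i(t+1)$.

*The directions.* For $\ell\le t$, let $u_j^\ell$ be node $j$'s direction in round $\ell$, and let $\ell_0\in\{\ell-1,\ell\}$ be the first round of that block. The state $x_i(\ell_0)$ is independent of $u_j^\ell$. Lemmas 2 and 7, with $a=x_i(\ell_0)$ and $m=K(t-\ell+2)$, give

$$\|\langle g,u_j^\ell\rangle\|_*=\mathcal O\big((t-\ell+1)L/\sqrt d\big).\tag{13}$$

*The projection residuals.* In the notation of Lemma 2, write $r_j(\ell)=q_j(\ell)-n_j(\ell)$. Here $q_j(\ell)$ is the weighted average of the local steps and $n_j(\ell)$ is the projection residual. We have $\|q_j(\ell)\|\le\gamma\sigma$, and for every vector $y$,

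$$|\langle y,q_j(\ell)\rangle|\le\gamma\sigma\sum_l|\langle y,u_l^\ell\rangle|.\tag{14}$$

The map $\nu(y)=(y-\mathrm{proj}_{\mathcal X}y)/\delta$ is $1/\delta$-Lipschitz and has norm at most one on $\mathcal Y$. Omitting the index $\ell$,

$$\mathrm{dist}(m_j+q_j,\mathcal X)^2\le\delta^2+2\delta\langle\nu(m_j),q_j\rangle+\|q_j\|^2.$$

Also $\|n_j\|=(\mathrm{dist}(m_j+q_j,\mathcal X)-\delta)_+$ and $\|m_j-x_j(\ell_0)\|\le2K\sigma$. It follows that

$$\|n_j\|\le|\langle\nu(m_j),q_j\rangle|+\frac{\|q_j\|^2}{2\delta}\le|\langle\nu(x_j(\ell_0)),q_j\rangle|+\mathcal O(\sigma^2/\delta).$$

The vector $\nu(x_j(\ell_0))$ is independent of the directions of round $\ell$, and $\sigma^2/\delta=\sigma/\sqrt d$. By (12) and (14), the sub-Gaussian norm of $\|n_j(\ell)\|$ is $\mathcal O(\sigma/\sqrt d)$. Together with (13), (14) and $\|g\|\le L$, this gives

$$\|\langle g,r_j(\ell)\rangle\|_*=\mathcal O\big((t-\ell+1)L\sigma/\sqrt d\big).\tag{15}$$

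*The change in value.* By (3) and Lemma 1, the increment $x_i(t+1)-x_i(t)$ is a linear combination of the $r_j(\ell)$, $\ell\le t$, with deterministic coefficients of modulus at most $2\alpha\beta^{t-1-\ell}$. Summing (15) yields

$$\|\langle g,x_i(t+1)-x_i(t)\rangle\|_*=\mathcal O(L\sigma/\sqrt d).$$

By convexity, $f_i(x_i(t+1)+w_i)-f_i(x_i(t)+w_i)$ lies between the values of this inner product for the two choices of $g$. Its sub-Gaussian norm is therefore $\mathcal O(L\sigma/\sqrt d)$. By (13) with $\ell=t$, the directional derivative in (6) has sub-Gaussian norm $\mathcal O(L/\sqrt d)$. Neither bound depends on $\lambda$.

Markov's inequality gives $\mathbb P(|Z|>e\sqrt q\,\|Z\|_*)\le e^{-q}$ for $q\ge1$. Taking $q=\ln(dT)$ verifies (6) for $H=C_0L\sqrt{\ln(dT)/d}$, with $C_0$ depending only on $N,B,\xi$. Lemma 6 with $n=T/2$ now gives both parts of the theorem. □
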